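# Splicing Simulated Time Series: The Cost of Calibrating Smooth Hidden Markov Simulators under One-Step Minorization

Claude

*Autonomous unpublished manuscript*

> *Frequentist simulation based inference needs the distribution of a statistic at every parameter value, although the simulator is run at only finitely many. For series of length $n$ and $d$ parameters, methods that evaluate the statistic on intact runs need order $n^{d/2}$ runs in the worst case. We determine how much can be saved by cutting runs and splicing the pieces. The simulator is a hidden Markov process whose log transition density has $s\ge2$ derivatives in the parameter, with a sub-exponential envelope. Each transition dominates $1/\tau$ times the marginal law, where $2\le\tau\le n$. The runs are made before the parameter of interest is specified. We show that order $\tau^{d/8}n^{3d/8}$ runs are necessary and sufficient to generate a series at any specified parameter, to fixed accuracy in total variation. To estimate the p-value of an arbitrary statistic to fixed accuracy from $M\ge n$ black-box evaluations, the minimax number of runs is, up to powers of $\log n$,*
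> $$n^{d/(2s)}+\tau^{d/2}+\tau^{d/8}(n/\log M)^{3d/8}.$$
> *No density or density ratio is estimated. The lower bounds allow active learning. They use 1-dependent processes, so the minorization cannot be replaced by a bound on the decay of mixing coefficients.*

## 1 Introduction

A simulator lets us build a confidence set without a likelihood and without limit theory. We choose a statistic, find its distribution under each parameter value by simulation, and invert the resulting tests. The expensive step is covering every parameter value.

The usual approach is to compute the statistic on each simulated data set and smooth across parameters. Dalmasso et al. (2024) use regression, Cabezas et al. (2024) use trees, and Tang and Allen (2026) pool simulated scores. Zhao (2026) studies estimated critical values under a finite budget. For exponential families, Yang et al. (2024) fill the gaps of a grid analytically.

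Our starting point is Tomaselli, Ventura and Wasserman (2025). They use p-value regression for confidence sets and for a goodness of fit test that detects misspecification. Their theory concerns independent data. They identify the growth of cost with the parameter dimension as an open problem and suggest active learning.

The cost is high because a p-value function based on $n$ observations can change over distances of order $n^{-1/2}$, however smooth the model is. Any method that evaluates the statistic only on intact runs needs order $n^{d/2}$ runs in the worst case (Theorem 6). To do better, we must assemble new data sets from pieces of old ones.

For a time series, every splice breaks the dependence, and an arbitrary statistic may be sensitive to exactly those breaks. Block bootstrap theory (Künsch, 1989; Politis and Romano, 1994) avoids this by restricting the statistic. Regeneration (Nummelin, 1978) finds harmless places to cut, but it needs the states and the transition density. We have neither.

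**Contributions.** Under the minorization and smoothness conditions (A1) and (A2) below, we prove the following.

(1) A simple splicing algorithm generates a series at any parameter from order $\tau^{d/8}n^{3d/8}$ stored runs. This order is optimal (Section 3).

(2) The effect of splicing can be cancelled without knowing the transitions. Up to an error smaller than any power of $1/n$, the law of the series is a mixture of products of block laws that can be estimated from spliced runs (Section 4).

(3) We find the minimax number of runs for calibrating an arbitrary statistic with $M\ge n$ evaluations, up to logarithms (Section 4). When $M$ is unlimited, $n^{d/2}$ is replaced by $\tau^{d/2}+n^{d/(2s)}$.

(4) Each of the three terms in the rate is necessary, even for adaptive designs and 1-dependent series (Section 5).

Several tools are borrowed. Products of marginal empirical measures, analyzed by the Hoeffding decomposition, are the product-form estimators of Kuntz et al. (2022). Lemma 4 is a version with signs and bias. Extrapolating from laws that can be sampled is the idea behind SIMEX (Cook and Stefanski, 1994). The device of writing a small perturbation as a mixture of products was suggested by Bakshi et al. (2024). The lower bound $n^{d/(2s)}$ is the classical bump argument (Stone, 1980), and the lower bound $\tau^{d/2}$ uses Kilian's (1988) randomization of branching programs.

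Section 2 gives the setup and Section 6 gives applications. All proofs are in the Appendix.

## 2 Simulation Based Inference for Dependent Data

Let $\Theta=[0,1]^d$, with the maximum norm $|\cdot|$. We write $Pf=\int f\,dP$, and TV denotes total variation distance.

**The Simulator.** A *run* at $\theta$ draws a latent Markov chain $X_1,\dots,X_n$ on a standard Borel space, starting from a fixed point $X_0$. The step to $X_t$ has kernel $K_{\theta,t}$, and $X_t$ has marginal law $\pi_{\theta,t}$. The run returns only
$$\mathcal Y=(Y_1,\dots,Y_n),\qquad Y_t=\phi_t(X_t),$$
where $\phi_t$ does not depend on $\theta$. Observation noise is included in $X_t$. Let $P_\theta$ be the law of $\mathcal Y$ and let $P_{\theta,I}$ be its marginal on an interval $I$ of times.

Fix an integer $s\ge2$ and $\kappa>0$. Throughout, $2\le\tau\le n$, and we assume the following for all $\theta,t,x$.

**(A1)** $K_{\theta,t}(x,\cdot)\ge\pi_{\theta,t}/\tau$.

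**(A2)** $K_{\theta,t}$ has a positive density $p_{\theta,t}(x,x')$ with respect to a kernel that does not depend on $\theta$. The map $\theta\mapsto\log p_{\theta,t}(x,x')$ is $C^s$. Its partial derivatives of orders $1,\dots,s$ are bounded in absolute value by a function $S_t(x,x')$ with
$$\int e^{S_t(x,x')/\kappa}K_{\theta,t}(x,dx')\le2.$$

We think of $\tau$ as the memory of the simulator. No smoothness in $x$ and no identifiability are required. Unless stated otherwise, constants $c,C$ depend only on $d,s,\kappa$.

**The p-Value Function.** Given a measurable function $B(\theta,y)\in[0,1]$, the target is
$$\mathrm{pv}(\theta)=\int B(\theta,y)\,dP_\theta(y).$$
For a statistic $T$ and an observed series $\mathcal Y_{obs}$, the choice $B(\theta,y)=\mathbb I\{T(\theta,y)\ge T(\theta,\mathcal Y_{obs})\}$ gives the exact p-value.

**Procedures.** A procedure knows $n,\tau,d,s,\kappa$ and the output space. It does not know the kernels or the maps $\phi_t$. It works in two stages.

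1. It makes $N$ runs at parameters that it may choose adaptively.
2. It is given $\theta$ and returns $\widehat{\mathrm{pv}}(\theta)$ without further runs.

It may randomize, and it may evaluate $B$ at $M$ arguments of its choice over the two stages. We allow $M=\infty$.

Fix $0<\epsilon\le1/4$. Let $N^*(n,\tau,M)$ be the least $N\ge1$ such that, on every output space, some procedure satisfies
$$\mathbb E\{\widehat{\mathrm{pv}}(\theta)-\mathrm{pv}(\theta)\}^2\le\epsilon^2 \tag{1}$$
for every simulator obeying (A1) and (A2), every $B$ and every $\theta$.

## 3 Generating Series by Splicing

**Cuts.** Let *gap* $t$ be the gap between times $t-1$ and $t$. Cutting an interval at some gaps divides it into pieces. Under the corresponding *spliced law*, the pieces are independent and each has its marginal law under $P_\theta$. We sample it by copying the pieces from different runs.

Define
$$a_t=\frac{d\pi_{\theta,t}}{dK_{\theta,t}(X_{t-1},\cdot)}(X_t).$$
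By (A1),
$$0\le a_t\le\tau,\qquad \mathbb E(a_t\mid X_1,\dots,X_{t-1})=1,\qquad \mathbb E(a_t^2\mid X_1,\dots,X_{t-1})\le\tau. \tag{2}$$
Multiplying the law of the chain by $a_t$ replaces $K_{\theta,t}$ by $\pi_{\theta,t}$. So cutting at a set $\Gamma$ of gaps multiplies the latent law by $\prod_{t\in\Gamma}a_t$.

A *window* $u$ is a set of consecutive gaps. One uniformly placed cut in $u$ multiplies the law by $\bar a_u=|u|^{-1}\sum_{t\in u}a_t$. This is close to one for a long window, so a cut at a random place is hard to detect.

Short pieces can be interpolated across parameters, as the next lemma shows.

**Lemma 1.** *Let $Q_\vartheta$ be a spliced law on $I$ with at most $g$ pieces, or a mixture of such laws with weights not depending on $\vartheta$. Let $\ell\ge1$ be an integer and let $J\ge|I|+g\ell$. There are laws $Q'_\vartheta$ with $\mathrm{TV}(Q_\vartheta,Q'_\vartheta)\le ge^{-\ell/\tau}$ and the following property.*

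*Suppose that $h\sqrt J\le c$, that $|\theta_j-\theta|\le h$, and that $\sum_jw_jp(\theta_j)=p(\theta)$ for all polynomials $p$ of degree at most $k$. Then, for bounded $f$,*
$$\Big|\sum_jw_jQ'_{\theta_j}f-Q'_\theta f\Big|\le C\sum_j|w_j|\,\big\{\sqrt J\,h^s+(h\sqrt J)^{k+1}\big\}\,(Q'_\theta f^2)^{1/2}. \tag{3}$$
*Moreover, the positive part of $Q'_{\theta_j}-2Q'_\theta$ has mass at most $C\,2^{-c/(h\sqrt J)}$.*

> **Algorithm 1: Splicing.** Choose positive integers $L$ and $1/h$.
>
> 1. Make three runs, numbered $0,1,2$, at each vertex of the grid of mesh $h$.
> 2. Form $\lfloor(n-1)/L\rfloor$ consecutive windows of $L$ gaps. Independently place one uniform cut in each.
> 3. Given $\theta$, independently choose for each piece a vertex of the grid cube containing $\theta$. Use the multilinear interpolation weights as probabilities.
> 4. Copy the $i$th piece from run $i\bmod3$ at its vertex.

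**Theorem 2.** *Assume (A1) and (A2). The law $\widehat P_\theta$ of the output of Algorithm 1, including the randomness of the runs, satisfies*
$$\mathrm{TV}(\widehat P_\theta,P_\theta)\le C\Big\{\frac{\sqrt{n\tau}}L+\sqrt{(n+L)L}\;h^2\Big\}. \tag{4}$$
*Hence $C_\epsilon\,\tau^{d/8}n^{3d/8}$ runs give total variation error at most $\epsilon$ at each $\theta$.*

*Conversely, suppose that a two-stage method generates a series with total variation error at most $1/2$ for every output space, every such simulator and every $\theta$. Then it needs at least $c\,\tau^{d/8}n^{3d/8}$ runs.*

The exponent $3/8$ comes from two constraints. The pieces must have length at least of order $\sqrt{n\tau}$, or a statistic can detect the extra breaks. But a piece of length $L$ carries a single wrong parameter throughout, and the resulting overdispersion is detectable unless $h^2\lesssim(nL)^{-1/2}$.

## 4 Calibration Using Signed Splicing

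To estimate a p-value we do not have to generate a valid series. We can use negative weights to cancel both errors in (4).

Let $r=\lceil\log n\rceil$. Call a quantity *negligible* if it is $o(n^{-a})$ for every fixed $a$, uniformly over the other choices in the statement.

**Lemma 3.** *Let $n$ be large, let $\ell\ge r^{14}\tau$ be an integer, and suppose that $L=r^2\ell\le n^2$. There is a random plan $\omega$, whose law depends only on $n$ and $\ell$, that specifies:*

- *a partition of $\{1,\dots,n\}$ into $G\le n/L+1$ segments of length at most $2L$, with at least $L$ gaps between segments $i$ and $i+3$;*
- *for each segment $I$, real numbers $\beta_{I,1},\dots,\beta_{I,4}$ with sum one and $\sum_q|\beta_{I,q}|\le Cr^4$;*
- *for each $I$ and $q$, a law for a random set of at most $2r^2$ cuts inside $I$.*

*Let $Q_{\theta,I,q}$ be the corresponding mixture of spliced laws. Under (A1), for each $\theta$ and $\omega$ there are probability measures $P_I^+$ such that:*

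(a) *$\mathrm{TV}(P_\theta,\ \mathbb E_\omega\bigotimes_IP_I^+)$ is negligible.*

(b) *$P_I^+-\sum_q\beta_{I,q}Q_{\theta,I,q}$ has negligible total variation norm.*

(c) *$|dP_I^+/dP_{\theta,I}-1|\le Cr^7\sqrt{\tau/L}\le1/2$. The same holds for each $Q_{\theta,I,q}$, up to a signed measure of negligible norm.*

The lemma reduces the problem to products. Each factor will be estimated by a signed measure, and the next lemma shows that the errors of the factors do not compound.

**Lemma 4.** *Let $P_1,\dots,P_G$ be probability measures. Let $\nu_1,\dots,\nu_G$ be independent random complex measures, each finitely supported with total mass one. Suppose that*
$$|\mathbb E\nu_if|^2\le b^2P_i|f|^2,\qquad \mathrm{Var}(\nu_if)\le V\,P_i|f|^2 \tag{5}$$
*for all bounded $f$ with $P_if=0$. If $\lambda>0$ and $\sigma^2=b^2/\lambda+V\le1$, then for every $B$ with values in $[0,1]$,*
$$\mathbb E\Big|\Big(\bigotimes_i\nu_i\Big)B-\Big(\bigotimes_iP_i\Big)B\Big|^2\le e^{G\lambda}\sigma^2 .$$

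A product of signed measures cannot be sampled. We therefore sample nearby positive products and extrapolate.

> **Algorithm 2: Signed splicing.** The tuning parameters $\ell,h,m,k,\Lambda$ are set in the Appendix.
>
> 1. Tile $\Theta$ by cubes of side $h$. In each cube take the product Chebyshev grid with $r+1$ nodes per axis, including the endpoints. At each node make $12m(2r^2+1)$ runs, divided into three equal banks.
> 2. Given $\theta$, let $w_j$ be the Lagrange weights of the nodes $\theta_j$ of its cube. Let $v_j$ be probabilities with $\sum_jv_j\theta_j=\theta$ and $|w_j|\le(8r^4)^dv_j$.
> 3. Draw a plan. For its $i$th segment $I$, and each $j$ and $q$, splice $m$ draws from $Q_{\theta_j,I,q}$. Use a different run of bank $i\bmod3$ for every piece of every draw. Let $\widehat Q_{Ijq}$ be their empirical measure, and set
> $$\nu_I=\sum_{j,q}w_j\beta_{I,q}\widehat Q_{Ijq},\qquad \mu_I=\frac14\sum_{j,q}v_j\widehat Q_{Ijq}.$$
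> 4. Define the polynomial
> $$g(x)=\int B(\theta,\cdot)\,d\bigotimes_I\{(1-x)\mu_I+x\nu_I\}.$$
> At $x_l=l/\{k(1+\Lambda)\}$, $l=0,\dots,k$, all factors are probability measures. Estimate each $g(x_l)$ from $\lfloor M/\{r(k+1)\}\rfloor$ Monte Carlo draws. Extrapolate to $x=1$ by the interpolating polynomial and clip to $[0,1]$.
> 5. Perform steps 3 and 4 with $r$ independent plans and average the results.

**Theorem 5.** *Let*
$$\mathcal R=n^{d/(2s)}+\tau^{d/2}+\tau^{d/8}\Big(\frac n{\log M}\Big)^{3d/8},$$
*where the last term is zero if $M=\infty$. There is $n_0=n_0(d,s,\kappa,\epsilon)$ such that, for all $n\ge n_0$, $2\le\tau\le n$ and $n\le M\le\infty$,*
$$c\,\mathcal R\ \le\ N^*(n,\tau,M)\ \le\ (\log n)^C\,\mathcal R .$$
*The upper bound is attained by Algorithm 2, whose design is fixed in advance and does not depend on $B$.*

**Remark:** *Averaging $B$ over $\lceil\epsilon^{-2}\rceil$ independent copies of Algorithm 1 achieves (1) with order $\tau^{d/8}n^{3d/8}$ runs. By Theorem 5, this is optimal up to logarithms whenever $M$ is polynomial in $n$. A further polynomial saving in runs requires exponentially many evaluations, in the sense that $\log M$ must grow like a power of $n$.*

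## 5 Lower Bounds

**Theorem 6.** *For $2\le\tau\le n$ and $M\ge2$:*

(a) *$N^*(n,\tau,\infty)\ge c\,n^{d/(2s)}$.*

(b) *$N^*(n,\tau,\infty)\ge c\,\tau^{d/2}$.*

(c) *$N^*(n,\tau,M)\ge c\,\tau^{d/8}(n/\log M)^{3d/8}$.*

(d) *If $B$ may be evaluated only on intact runs, then (1) requires at least $c\,n^{d/2}$ runs.*

*All four bounds hold already for 1-dependent simulators with finite state spaces.*

In (b), the simulator computes an unknown function of a sum of order $\tau$ hidden variables. It encodes the computation so that a run reveals only the final value. In (c), the statistic checks both constraints described after Theorem 2.

**Remark:** *Take $\tau=n$ in (b). The resulting simulators satisfy (A2), and their past and future are independent as soon as one observation separates them. Yet they need order $n^{d/2}$ runs, even with unlimited evaluations. Rapid mixing alone therefore gives no saving.*

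## 6 Applications

### 6.1 Confidence Sets and Goodness of Fit

Let $T$ be any jointly measurable statistic. Let $C_\alpha=\{\theta:\mathrm{pv}(\theta)\ge\alpha\}$ be its exact confidence set, and let $\widehat C_\alpha=\{\theta:\widehat{\mathrm{pv}}(\theta)\ge\alpha\}$.

**Corollary 7.** *Suppose that (1) holds and that $\mathcal Y_{obs}$ is independent of the simulation noise. Whatever the law of $\mathcal Y_{obs}$,*
$$\mathbb E\int_{\widehat C_\alpha\triangle C_\alpha}|\mathrm{pv}(\theta)-\alpha|\,d\theta\le\epsilon .$$
*If $\mathcal Y_{obs}\sim P_\theta$, then $\mathbb P(\theta\in\widehat C_\alpha)\ge1-\alpha-2\epsilon$.*

The integral is the excess risk that Tomaselli et al. (2025) suggest for comparing designs. Their goodness of fit test rejects the model when the largest estimated p-value is below $\alpha$. By the corollary, the test that rejects when $\sup_\theta\widehat{\mathrm{pv}}(\theta)<\alpha$ has level at most $\alpha+2\epsilon$ for dependent data. This holds for any statistic, whether or not it has a known limit law.

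### 6.2 An Irregular Model

Suppose that a hidden state has a transition density between $\sigma_-$ and $\sigma_+$, the usual strong mixing condition for state space models (Cappé et al., 2005). Its marginal density after any transition is then at most $\sigma_+$. Let $X_t$ consist of the state and the observation. Then (A1) holds with $\tau=\max(2,\sigma_+/\sigma_-)$.

For example, take a two-state Gaussian hidden Markov model. Let the means, variance and transition probabilities range over a compact box, with the variance and all transition probabilities bounded away from zero. The means may coincide, so the model need not be identifiable. Condition (A2) holds for every $s$, with an envelope proportional to $1+y^2$ and a suitable $\kappa$. Hence, for every $a>0$, $O(n^a)$ runs suffice to calibrate any statistic when evaluations are unlimited.

## 7 Conclusion

For hidden Markov simulators satisfying (A1) and (A2), we found the cost of generating a series up to constants and the cost of calibrating a statistic up to logarithms. In the worst case, active learning cannot improve on a fixed grid by more than these factors. The savings come from splicing the runs.

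The results have limits. The error bounds hold at each $\theta$ separately, and they concern calibration under the model, not inference for a projection parameter. Algorithm 2 has large logarithmic factors and is mainly of theoretical interest. Condition (A1) excludes models such as Gaussian autoregressions. Theorem 6(b) shows that something beyond mixing is needed, but we do not know the weakest sufficient condition. The corresponding problem for spatial processes is open.

## Appendix: Proofs

We repeatedly use the following *forgetting property*. By (A1), two copies of the chain can be coupled to meet at each step with probability at least $1/\tau$. After $\ell$ steps their laws are within $e^{-\ell/\tau}$ in total variation. Consequently, the restrictions of one run to $g$ intervals, separated by at least $\ell$ gaps, are within $ge^{-\ell/\tau}$ of being independent.

### Proof of Lemma 1

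Generate each piece by an independent chain started from a fixed state $\ell$ steps before the piece. If there are not that many earlier times, start from $X_0$. This defines $Q'_\vartheta$, and the total variation bound follows from forgetting.

The law $Q'_\vartheta$ is the image of a sequence of at most $J$ transitions under a map that does not involve $\vartheta$. Both remaining claims are preserved under such images and under mixtures. So it suffices to prove them for the sequence of transitions.

Work under $\theta$, and take $c\le\min\{1/2,1/(4d\kappa)\}$. Let $R_t(\vartheta)=p_\vartheta/p_\theta$ be the likelihood ratio of the $t$th transition, and let $\tilde R_t$ be its Taylor polynomial of degree $s-1$ at $\theta$. Put $R=\prod_tR_t$ and $\tilde R=\prod_t\tilde R_t$. Write $\mathbb E_t$ for expectation given the earlier transitions.

By (A2), the derivatives of $R_t$ of order at most $s$ are bounded by $C(1+S_t)^se^{d|\vartheta-\theta|S_t}$. Hence, for real $|u|\le c$ with $\theta+u\in\Theta$, and complex $|z|\le1$,
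$$\mathbb E_t\{R_t(\theta+u)-1\}^2\le C|u|^2,\qquad \mathbb E_t\{(R_t-\tilde R_t)(\theta+u)\}^2\le C|u|^{2s},$$
$$\mathbb E_t|\tilde R_t(\theta+z)-1|^2\le C|z|^2 .$$
Since $\mathbb E_tR_t=1$, the polynomial $\mathbb E_t\tilde R_t(\theta+u)-1$ is $O(|u|^s)$. Its degree is less than $s$, so it vanishes. It follows that, for every $t$,
$$\mathbb E\Big|\prod_{t'\le t}\tilde R_{t'}(\theta+z)\Big|^2\le e^{CJ|z|^2}. \tag{6}$$

At $\theta_j$, the difference $\Delta_t=\prod_{t'\le t}R_{t'}-\prod_{t'\le t}\tilde R_{t'}$ is a martingale with increments
$$\Delta_{t-1}(R_t-1)+(R_t-\tilde R_t)\prod_{t'<t}\tilde R_{t'}.$$
Thus $\mathbb E\Delta_t^2\le(1+Ch^2)\mathbb E\Delta_{t-1}^2+Ch^{2s}$, which gives
$$\|R(\theta_j)-\tilde R(\theta_j)\|_2\le C\sqrt J\,h^s .$$

Next apply Cauchy's formula to $\zeta\mapsto\tilde R(\theta+\zeta(\theta_j-\theta))$ on the circle $|\zeta|=1/(h\sqrt J)$. By (6), the coefficient of $\zeta^i$ has $L_2$ norm at most $C(h\sqrt J)^i$. This coefficient is a homogeneous polynomial of degree $i$ in $\theta_j-\theta$, so the weights annihilate it for $1\le i\le k$. Summing over $i>k$ gives
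$$\Big\|\sum_jw_jR(\theta_j)-1\Big\|_2\le C\sum_j|w_j|\{\sqrt Jh^s+(h\sqrt J)^{k+1}\},$$
and (3) follows by Cauchy–Schwarz.

Finally let $q=c/(h\sqrt J)\ge1$ and $x=\log R_t(\theta_j)$, so that $|x|\le dhS_t$. We have
$$R_t^q-1-q(R_t-1)\le e^{qx}-1-qx\le q^2x^2e^{q|x|}.$$
By (A2), $\mathbb E_tR_t^q\le1+Cq^2h^2$, so $\mathbb ER^q\le C$. The last claim follows from $(R-2)_+\le2^{1-q}R^q$. $\square$

### Proof of Theorem 2

We may assume that $L\ge\sqrt{n\tau}$ and $h\sqrt{3L}\le c$, since otherwise (4) is trivial. There are $G\le n/L+1$ pieces, each of length at most $2L$.

Condition on the cuts. Pieces copied from the same run are separated by a whole window, so making them independent costs at most $Ge^{-L/\tau}$. Piece $I$ then has law $\sum_jv_jP_{\theta_j,I}$, where the multilinear weights $v_j$ reproduce linear functions.

Apply Lemma 1 with $g=1$, $\ell=L$, $J=3L$ and $k=1$. For the primed laws, (3) bounds the $\chi^2$ divergence of each piece by $CL^2h^4$. By Pinsker's inequality, the output is within
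$$3Ge^{-L/\tau}+C\sqrt G\,Lh^2$$
of the spliced law at $\theta$. Here $Ge^{-L/\tau}\le(n/L+1)\tau/L\le2\sqrt{n\tau}/L$.

Now average over the cuts. The latent law is multiplied by $\prod_u\bar a_u$. By (2), the conditional second moment of $\bar a_u$ given the past is at most $1+\tau/L$. The Kullback–Leibler divergence from the uncut law is therefore at most
$$\log\mathbb E\prod_u\bar a_u^2\le n\tau/L^2 .$$
Pinsker's inequality completes the proof of (4).

Taking $L$ of order $\sqrt{n\tau}$ and $h^{-2}$ of order $\sqrt{nL}$, with constants depending on $\epsilon$, gives the stated number of runs. The converse is proved with Theorem 6(c). $\square$

### Proof of Lemma 3

Form $\lfloor(n-1)/L\rfloor$ consecutive *groups*, each made of $r^2$ consecutive windows of $\ell$ gaps. For a set $A$ of windows write $\bar a_A=\prod_{u\in A}\bar a_u$. Multiplication by $\bar a_A$ places one uniform cut in each window of $A$.

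**Step 1: concentration.** Let $\gamma=r^2\sqrt{\tau/\ell}\le r^{-5}$. Call a window *bad* if $|\bar a_u-1|>\gamma$.

Freedman's (1975) inequality states that a sum of martingale differences, bounded by $b$ and with total conditional variance at most $v$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2bx)\}$. By (2), a window is therefore bad with conditional probability at most $2e^{-r^4/4}$, given the chain before it.

The variables $H$, $F_I$ and $\bar a_A$ below involve at most $2r^2$ windows. They are bounded by $Cr^4\tau^{2r^2}\le Cr^4e^{2r^3}$. So the event that one of their windows is bad makes a negligible contribution to their absolute expectations.

**Step 2: extrapolating to no cuts.** For $i=1,\dots,r$ let
$$\rho_i=\prod_{i'\le r,\ i'\ne i}\frac{i'^2}{i'^2-i^2},\qquad\text{so that}\qquad |\rho_i|=\frac{2(r!)^2}{(r-i)!\,(r+i)!}\le2 .$$
These are Lagrange weights: $\sum_i\rho_ip(i^2)=p(0)$ whenever $p$ has degree less than $r$. For one group, define
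$$H=\sum_{i=1}^r\rho_i\binom{r^2}{i^2}^{-1}\sum_{|A|=i^2}\bar a_A .$$
Every term contains at least one cut.

Expand $H$ in products of the variables $\bar a_u-1$. A product over $j$ given windows has coefficient
$$\sum_i\rho_i\,\frac{i^2(i^2-1)\cdots(i^2-j+1)}{r^2(r^2-1)\cdots(r^2-j+1)} .$$
This equals one for $j=0$, vanishes for $1\le j<r$, and is always at most $2r$ in absolute value. If no window is bad, then
$$|H-1|\le2r\sum_{j\ge r}(r^2\gamma)^j\le4r^{1-3r}.$$
By Step 1, the conditional expectation of $|H-1|$ given the chain before the group is at most a negligible number $\zeta$. Telescoping over the groups gives
$$\mathbb E\Big|\prod_{\text{groups}}H-1\Big|\le(1+\zeta)^n-1, \tag{7}$$
which is negligible.

**Step 3: separating left from right.** In one group, make the following random choices.

- Draw $i$ with probability proportional to $|\rho_i|$, and put $\xi=\mathrm{sign}(\rho_i)\sum_{i'}|\rho_{i'}|$.
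- Draw a uniform set $A$ of $i^2$ windows, a uniform window $u\in A$, and a uniform gap $t\in u$.
- Draw an independent fair sign $\eta$.

Write $\mathbb E_\omega$ for the average over these choices. Let $A_-$ and $A_+$ be the windows of $A$ to the left and right of $u$, and put $f_\pm=\bar a_{A_\pm}-1$.

The window $u$ is uniform whatever $i$ is, and $\mathbb E_\omega\xi=1$. Hence $\mathbb E_\omega(\xi\bar a_u)=\mathbb E_\omega\bar a_u$, and
$$H=\mathbb E_\omega\{\xi\,\bar a_u(1+f_-)(1+f_+)\}=\mathbb E_\omega\{\bar a_u(1+\xi f_-+\xi f_++\xi f_-f_+)\}.$$
Put $\xi_-=\xi+\eta$ and $\xi_+=\xi+\eta(\xi-\xi^2)$. Then $|\xi_\pm|\le12r^2$. Averaged over $\eta$, each of $\xi_-$, $\xi_+$ and $\xi_-\xi_+$ equals $\xi$. Therefore
$$H=\mathbb E_\omega\{(1+\xi_-f_-)\,a_t\,(1+\xi_+f_+)\}. \tag{8}$$

**Step 4: the plan.** Make these choices independently in all groups. The chosen gaps $t$ define the segments. There is one such gap per group, which gives the stated lengths and separations.

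In (8), the factor $a_t$ cuts the chain, and each other factor depends on only one side of the cut. So, writing $\mathcal L$ for law under $\theta$,
$$\Big(\prod_{\text{groups}}H\Big)\cdot\mathcal L(X)=\mathbb E_\omega\bigotimes_I\{F_I\cdot\mathcal L(X_I)\},\qquad F_I=(1+\xi_+f_+)(1+\xi'_-f'_-). \tag{9}$$
The first factor of $F_I$ comes from the group at the left end of $I$, and the second from the group at its right end. A missing factor is one.

Expanding gives $F_I=\sum_{q=1}^4\beta_{I,q}\bar a_{A_q}$, where the coefficients sum to one and $\sum_q|\beta_{I,q}|\le(1+24r^2)^2$. Let $Q_{\theta,I,q}$ be the law of $Y_I$ under $\bar a_{A_q}\cdot\mathcal L(X_I)$. If none of the windows involved is bad, then $F_I$ and all $\bar a_{A_q}$ are within $Cr^4\gamma=Cr^7\sqrt{\tau/L}\le C/r$ of one.

Replace $F_I$ by one when a window is bad, and normalize it to have mean one. Let $P_I^+$ be the resulting law of $Y_I$. Since $\mathbb EF_I=1$, Step 1 shows that this changes $F_I$ negligibly in $L_1$. This proves (b) and (c). Part (a) follows from (7), (9) and (b), because there are at most $n$ segments. $\square$

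### Proof of Lemma 4

Let $f_0=f-P_if$ and $\mathsf A_if=P_if+\sigma f_0$. Since $\nu_i$ has mass one,
$$\begin{aligned}\mathbb E|\nu_if|^2&=|P_if+\mathbb E\nu_if_0|^2+\mathrm{Var}(\nu_if_0)\\&\le(1+\lambda)|P_if|^2+\{(1+\lambda^{-1})b^2+V\}P_i|f_0|^2\\&\le(1+\lambda)P_i|\mathsf A_if|^2 .\end{aligned}$$
Let $F=B-(\bigotimes P_i)B$. Apply the inequality in one coordinate at a time, conditioning on the remaining measures. This gives
$$\mathbb E\Big|\Big(\bigotimes\nu_i\Big)F\Big|^2\le(1+\lambda)^G\,\|\mathsf A_1\cdots\mathsf A_GF\|^2_{L_2(\otimes P_i)} .$$
The operator $\mathsf A_1\cdots\mathsf A_G$ multiplies each Hoeffding component of order $j$ by $\sigma^j$. The component of order zero vanishes and $\|F\|\le1$. So the squared norm is at most $\sigma^2$. $\square$

### Proof of Theorem 5

The lower bound follows from Theorem 6. For the upper bound we may assume that $M\le\lceil e^n\rceil$, since increasing $M$ further changes $\mathcal R$ by at most a factor of two. We show that the mean absolute error of Algorithm 2 tends to zero uniformly. This gives (1) for large $n$, because the output lies in $[0,1]$.

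**Step 1: the weights.** Consider one axis, rescaled to $[0,1]$, and a point $x$. The Chebyshev weights satisfy
$$\sum_j|w_j(x)|\le1+\frac2\pi\log(r+1)\le r$$
(Trefethen, 2013, Theorem 15.2). Markov's inequality for polynomials then gives $|w_j'|\le2r^3$. Thus $|w_j(x)|\le2r^3x$ unless node $j$ is $0$, and $|w_j(x)|\le2r^3(1-x)$ unless node $j$ is $1$.

Let $y=x(1-x)$ and define
$$v=(1-x-y/2)\,\delta_0+(x-y/2)\,\delta_1+y\cdot\mathrm{Uniform}(\text{nodes}).$$
The nodes are symmetric, so $v$ is a probability with mean $x$. It gives mass at least $(1-x)/2$ to $0$, at least $x/2$ to $1$, and $y/(r+1)$ to each other node. Hence $|w_j|\le8r^4v_j$. Products over the axes give the weights required by the algorithm, with $\sum_j|w_j|\le r^d$.

**Step 2: one segment.** Suppose that $\ell$ satisfies the conditions of Lemma 3, that $h\sqrt L\le r^{-2}$, and that $m$ is a fixed power of $r$. Fix a plan and write $P_I=P_{\theta,I}$.

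Segments that use the same bank are separated by at least $L$ gaps. By forgetting, we may treat all spliced draws as independent, at a negligible cost in total variation.

Apply Lemma 1 with $g=2r^2+1$ and $J=5L$. Together with Lemma 3(c), it shows that $Q_{\theta_j,I,q}\le4P_I$ up to negligible mass. At a further negligible cost, we may therefore replace each $Q_{\theta_j,I,q}$ by a probability measure bounded by $5P_I$. Both replacements change the mean absolute error negligibly, because the estimate for each plan is clipped.

Use (3) with degree $r$ for $w$ and degree one for $v$. The term $(h\sqrt J)^{r+1}$ is negligible, and $\sqrt Lh^s\le Lh^2$. With Lemma 3(b) and (c), we obtain for bounded $f$
$$|\mathbb E\nu_If-P_I^+f|\le r^C\sqrt L\,h^s\,(P_If^2)^{1/2}+\zeta\|f\|_\infty,$$
$$|\mathbb E\mu_If-P_I^+f|\le r^C\big(Lh^2+\sqrt{\tau/L}\big)(P_If^2)^{1/2}+\zeta\|f\|_\infty,$$
where $\zeta$ is negligible.

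The measures $\mathbb E\nu_I-P_I^+$ and $\mathbb E\mu_I-P_I^+$ have densities bounded by $r^C$ with respect to $P_I$. Take $f$ to be the corresponding density. This shows that its $L_2(P_I)$ norm is at most the coefficient of $(P_If^2)^{1/2}$ above, plus a negligible term.

Also, the variances of $\nu_If$ and $\mu_If$ are at most $r^CP_If^2/m$, and $P_I\le2P_I^+$. So, relative to $P_I^+$, the measure $\nu_I$ satisfies (5) with constants $(b,V)$, and both measures satisfy it with $(b_+,V)$, where
$$b=r^{C_1}\sqrt L\,h^s+\zeta',\qquad b_+=r^{C_1}\big(Lh^2+\sqrt{\tau/L}\big),\qquad V=r^{C_1}/m .$$
Here $\zeta'$ is negligible, and $C_1$ does not depend on the choice of $\ell,h,m$. The bounds extend to complex $f$ by taking real and imaginary parts.

Enlarge $C_1$ so that $|w_j\beta_{I,q}|\le\Lambda v_j/4$ with $\Lambda=r^{C_1}$. Then $(1-x)\mu_I+x\nu_I\ge0$ for $0\le x\le1/(1+\Lambda)$, as the algorithm requires.

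**Step 3: tuning.** Put
$$D=\min(\log M,\ n/\tau),\qquad L_0=\sqrt{n\tau/D},\qquad h_0=(D/(nL_0))^{1/4}.$$
Then $D\ge1$, $\tau\le L_0\le n$ and $L_0h_0^2\le1$. For a large constant $A$, choose
$$\ell=\lceil r^AL_0\rceil,\qquad 1/h=\big\lceil r^A\big(n^{1/(2s)}+1/h_0\big)\big\rceil,$$
$$m=\lceil r^{C_1+1}\rceil,\qquad k=\lceil D/\sqrt r+\sqrt r\rceil .$$
We have $r^AL_0\le L\le2r^{A+2}L_0$ and $Lh^2\le2r^{2-A}$. So the assumptions of Step 2 hold. Since $G\le n/L+1$,
$$GLh^{2s}\le3r^{2-3A},\qquad GL^2h^4\le2r^{2-3A}D+4r^{4-2A},\qquad G\tau/L\le r^{-2A}D+r^{-A}.$$
For $A$ large enough, it follows that
$$Gb^2\le1/r,\qquad Gb_+^2\le D/r,\qquad V\le1/r. \tag{10}$$

The number of runs is at most $r^Ch^{-d}$. This is at most $(\log n)^C\mathcal R$, because
$$h_0^{-d}=\max\{\tau^{d/2},\ \tau^{d/8}(n/\log M)^{3d/8}\}.$$

**Step 4: the errors.** Let $g_0=\int B(\theta,\cdot)\,d\bigotimes_IP_I^+$.

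*Simulation error.* Lemma 4 with $\lambda=1/G$ and (10) give $\mathbb E|g(1)-g_0|^2\le2e/r$.

*Extrapolation error.* For $|z|=3$, the measure $(1-z)\mu_I+z\nu_I$ satisfies (5) with $b^2$ replaced by $50b_+^2$ and $V$ by $50V$. Lemma 4 with $\lambda=100b_+^2$ gives $\mathbb E|g(z)-g_0|\le e^{50D/r}$.

Let $\psi_l$ be the Lagrange weights for extrapolating from $x_0,\dots,x_k$ to $1$. Hermite's formula (Trefethen, 2013, Theorem 11.1) gives
$$g(1)-\sum_l\psi_lg(x_l)=\frac1{2\pi i}\oint_{|z|=3}\ \prod_{l=0}^k\frac{1-x_l}{z-x_l}\cdot\frac{g(z)-g_0}{z-1}\,dz .$$
Its expected absolute value is at most $2^{-k}e^{50D/r}$, which is at most $2^{-\sqrt r}$ for large $n$.

*Monte Carlo error.* Since $M\ge n$, we have $k\le3\log M/\sqrt r$ for large $n$. Hence
$$\sum_l|\psi_l|\le\sum_l\frac{\{k(1+\Lambda)\}^k}{l!\,(k-l)!}\le\{2e(1+\Lambda)\}^k\le M^{1/4}.$$
Each $g(x_l)$ is estimated from at least $M^{2/3}$ draws. The resulting mean absolute error is at most $M^{-1/12}$.

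Thus the clipped estimate is within $o(1)$ of $g_0$ in mean, uniformly over plans. By Lemma 3(a), $\mathbb E_\omega g_0$ differs negligibly from $\mathrm{pv}(\theta)$. Averaging over $r$ independent plans adds an error of at most $r^{-1/2}$. $\square$

### Proof of Theorem 6

In each part, draw the requested parameter $\vartheta$ uniformly from $\Theta$. We construct a null instance that does not depend on $\vartheta$, and an alternative whose target differs by at least $0.9$. If $N$ is below the stated bound, we couple the two executions so that their outputs agree with probability at least $0.9$. The two mean absolute errors then sum to at least $0.81$, contradicting (1).

Under the null, the design $\theta_1,\dots,\theta_N$ is independent of $\vartheta$, so
$$\mathbb P\big(\min_j|\theta_j-\vartheta|\le h\big)\le N(2h)^d. \tag{11}$$
Since $N\ge1$, cases in which the claimed rate is bounded by a constant need no proof.

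**(a)** Let the $Y_t$ be independent signs with mean $\varphi(\theta)$, and let $B=\mathbb I\{\sum_tY_t\ge10\sqrt n\}$. Under the null, $\varphi=0$. Under the alternative, $\varphi$ is a smooth bump of height $20/\sqrt n$ at $\vartheta$, supported within distance $h=Cn^{-1/(2s)}$. Condition (A2) holds if $C$ is large and $h\le1$.

By Chebyshev's inequality, the two targets are at most $0.01$ and at least $0.99$. The executions agree unless a run is made within distance $h$ of $\vartheta$. Now use (11).

**A chain for the other parts.** Let the $Z_t\in\{\pm1\}^d$ be independent, with independent coordinates and mean $c_0\theta$. Let $X_t=(U_t^-,U_t^+,Z_t)$, where the *keys* $U_t^\pm$ lie in a finite set.

The keys $U_t^+$ and $U_1^-$ are independent and uniform. For $t\ge2$, a *reset* occurs with probability $1/\tau$. At a reset, $U_t^-$ is a fresh uniform key. Otherwise $U_t^-=U_{t-1}^+$.

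After a reset, $X_t$ has its marginal law, so (A1) holds. Condition (A2) holds for a small constant $c_0$. The chain is 1-dependent.

**(b)** Let $T=\lfloor\tau/100\rfloor\ge3$. Let the keys be permutations of $\mathcal S=\mathbb Z_{2T}^d\times\mathbb Z_2$. For a function $\sigma:\mathbb Z_{2T}^d\to\mathbb Z_2$, define
$$g_t(x,b)=(x+Z_t,b),\qquad f_\sigma(x,b)=b+\sigma(x).$$
The function $f_\sigma$ is *balanced*: it takes each value on half of $\mathcal S$. The observations are
$$Y_1=U_1^+(g_1(0,0)),\qquad Y_t=U_t^+\circ g_t\circ(U_t^-)^{-1}\ \ (1<t<T),\qquad Y_T=f_\sigma\circ(U_T^-)^{-1}.$$
Later observations are constant. Let $B=(Y_T\circ\cdots\circ Y_2)(Y_1)$, a function of the series that does not depend on $\sigma$. Put $\Sigma=\sum_{t<T}Z_t$. If there is no reset up to time $T$, which has probability at least $0.99$, then $B=\sigma(\Sigma)$.

We claim that, given the resets and all $Z_t$, the law of the observations depends on $(Z,\sigma)$ only through $\sigma(\Sigma)$.

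First suppose there is no reset up to time $T$, and let $U=U_{T-1}^+$. The map from $(U_1^+,\dots,U_{T-1}^+)$ to $(Y_2,\dots,Y_{T-1},U)$ is a bijection, so these permutations are independent and uniform. The remaining observations are determined by $Y_2,\dots,Y_{T-1}$ and the pair
$$\big(U(\Sigma,0),\ f_\sigma\circ U^{-1}\big).$$
This pair is uniform among all pairs consisting of a point and a balanced function that takes the value $\sigma(\Sigma)$ at that point.

Now suppose the last reset up to time $T$ is at $t_0$. Reveal $Y_1,\dots,Y_{t_0-1}$ from left to right, and then $Y_T,\dots,Y_{t_0}$ from right to left. Each involves a uniform key independent of everything revealed so far. So the observations are independent and uniform. This proves the claim.

Under the null take $\sigma=0$. Under the alternative take
$$\sigma(x)=\mathbb I\{|x-(T-1)c_0\vartheta|\le10\sqrt{dT}\},$$
with the coordinates of $x$ represented in $(-T,T]$. The targets are at most $0.01$ and at least $0.98$.

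By the claim, the executions can be coupled to agree until a run has $\sigma(\Sigma)=1$ for the alternative $\sigma$. For each run of the null execution, this happens on a set of $\vartheta$ of volume at most $CT^{-d/2}$. So $N\ge c\,T^{d/2}$ is necessary.

**(c)** Let $M$ be finite and put $D=\log(100M)$. We may assume that $D\le c_1n/\tau$ for a small constant $c_1$, since otherwise (b) implies the claim. Put
$$G=2\big\lceil128\sqrt{nD/\tau}\big\rceil,\qquad L=\lfloor n/G\rfloor,\qquad h^2=C_2\sqrt{DG}/n,$$
where $C_2$ is large. Then $D\le G\le n$ and $h^{-d}\ge c\,\tau^{d/8}(n/D)^{3d/8}$. Suppose that $N(2h)^d\le0.01$.

*The instances.* Use binary keys. Add to $X_t$ an independent copy $Z'_t$ of $Z_t$ and an independent uniform tag in $\{1,\dots,D_1\}$. Draw the maps $\phi_t$ as independent uniform injections from the state space into a set of $D_2$ labels. Both instances use this simulator.

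Under the null, $B=0$. Under the alternative, $B(y)=1$ if every $y_t$ is in the range of $\phi_t$ and the decoded path passes two checks.

1. The number $W$ of times $t\ge2$ with $U_t^-\ne U_{t-1}^+$ is at most $(n-1)/(2\tau)+10\sqrt{n/\tau}$.
2. Form $G$ disjoint blocks of $L$ consecutive times. Let $\Xi\in\mathbb R^{Gd}$ list the block sums $L^{-1/2}\sum_t(Z_t-c_0\vartheta)$, and define $\Xi'$ in the same way from $Z'$. The check is $\langle\Xi,\Xi'\rangle\le10\sqrt{Gd}$.

By Chebyshev's inequality, $\mathrm{pv}(\vartheta)\ge0.98$. It remains to show that, with probability at least $0.9$, the alternative $B$ vanishes at all $M$ queries of the null execution.

*What the procedure sees.* Choose $D_1\ge100nN^2$. With probability at least $0.99$, no two runs share a tag at the same time. Revealing each $\phi_t$ only as needed, we can then couple the experiment with an ideal one. In the ideal experiment, the $N$ labels at each time are distinct uniform labels, drawn without reference to the latent paths.

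Given $\vartheta$ and the whole ideal execution, the latent paths are independent, with their original laws at $\theta_1,\dots,\theta_N$. By (11), with probability at least $0.99$ all these parameters are farther than $h$ from $\vartheta$.

Choose $D_2$ so large that, with probability at least $0.99$, every label queried at a time $t$ but not produced by a run at time $t$ lies outside the range of $\phi_t$. Any query that could be accepted then copies each time $t$ from some run $j_t$. Fix such a query, and let $p$ be the number of *switches*, that is, times with $j_t\ne j_{t-1}$.

*Many switches.* Suppose that $p\ge G/2$. The indicators that make up $W$ are independent. They have mean $1/2$ at a switch and $1/(2\tau)$ elsewhere. Since $\tau\ge2$, the mean of $W$ exceeds the threshold of check 1 by at least $p/8$. Also $2\,\mathbb EW\le n/\tau+p$. By Chernoff's bound, check 1 is passed with probability at most
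$$\exp\Big\{-\frac{p^2}{64(n/\tau+p)}\Big\}\le e^{-D}.$$

*Few switches.* Suppose that $p<G/2$. Write $\Xi=\mu+\xi$ and $\Xi'=\mu+\xi'$, where $\mu$ is their common mean. The entries of $\xi$ and $\xi'$ are independent, centered and 1-sub-Gaussian.

At least $G/2$ blocks contain no switch, and each of them is copied from one run farther than $h$ from $\vartheta$. Hence
$$x:=\|\mu\|_2^2\ge\tfrac12GLc_0^2h^2\ge\tfrac14c_0^2C_2\sqrt{DG}.$$
For large $C_2$ we have $x\ge20\sqrt{Gd}$. Since
$$\langle\Xi,\Xi'\rangle=x+\langle\mu,\xi+\xi'\rangle+\langle\xi,\xi'\rangle,$$
passing check 2 requires one of the last two terms to be at most $-x/4$. The first is sub-Gaussian with variance proxy $2x$. The second is a sum of $Gd$ independent centered sub-exponential variables. The sub-Gaussian and Bernstein bounds give probability at most
$$e^{-x/64}+e^{-c\min(x^2/G,\ x)}\le2e^{-D},$$
where we used $G\ge D$ and took $C_2$ large.

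A union bound over the queries contributes $2Me^{-D}=0.02$. In total, no query is accepted with probability at least $0.95$. This proves (c).

*The converse in Theorem 2.* Treat the generated series as a single query, so that $M=1$. On average over the instances it is accepted with probability at most $0.05$, whereas a true series is accepted with probability at least $0.98$. So the total variation error exceeds $1/2$ for some instance. If $\tau>c_1n/\log100$, apply this argument with $\tau$ reduced to that value, which only shrinks the class of simulators.

**(d)** Let $Y_t=Z_t$. Compare $B=0$ with
$$B=\mathbb I\Big\{\Big|\sum_tZ_t-nc_0\vartheta\Big|\le10\sqrt{dn}\Big\}.$$
The targets are $0$ and at least $0.99$. Each intact run of the null execution is accepted only for a set of $\vartheta$ of volume at most $Cn^{-d/2}$. A union bound over the runs finishes the proof. $\square$

### Proof of Corollary 7

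On $\widehat C_\alpha\triangle C_\alpha$ we have $|\mathrm{pv}-\alpha|\le|\widehat{\mathrm{pv}}-\mathrm{pv}|$. The first claim follows from (1) and Fubini's theorem.

For the second, condition on $\mathcal Y_{obs}$. By (1), the probability that $\widehat{\mathrm{pv}}(\theta)<\alpha$ is at most $\Psi(\mathrm{pv}(\theta))$, where
$$\Psi(u)=\min\{1,\ \epsilon^2/(u-\alpha)_+^2\}.$$
The function $\Psi$ is nonincreasing, and under $P_\theta$ the exact p-value is stochastically at least uniform. So the probability of noncoverage is at most $\int_0^1\Psi(u)\,du\le\alpha+2\epsilon$. $\square$
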